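# Universality of Transductive Confidence Machine has a short proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Nouretdinov, Vovk, V'yugin and Gammerman showed that, on random data, the optimal Transductive Confidence Machine (TCM) is almost as good as the optimal predictor valid under the iid assumption. This paper gives a short, self-contained proof, using only averages over permutations, Markov's inequality and the comparison of a sum with an integral. The two reductions of earlier arguments are replaced by one, which also lowers both exponents $2+\epsilon$ in the original bound to $1$. A wrong sign in the printed statement is corrected.

## 1 Introduction

TCM, now usually called conformal prediction [9], attaches a p-value to each possible label of a test object by ranking the resulting example among the training examples. It needs only exchangeability, and it ignores the order of the training set. A predictor free of both restrictions might do much better. The universality theorem of Nouretdinov, Vovk, V'yugin and Gammerman ([3], Proposition 2) says that on random data it cannot.

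Earlier arguments deal with the two restrictions in turn. The sketch in [3] first passes from randomness to exchangeability. It uses a decomposition of the optimal test that goes back to [6], involves conditional tests, and parallels the symmetry of information for Kolmogorov complexity. It then passes to invariant tests by a second inequality, whose proof is omitted. (The conference version [4] also relies on Kolmogorov complexity. I have worked from the report, and my comments on formulas refer to it.)

The simplest treatment I know is Vovk's [7, 8], which replaces optimal tests by specific ones and has explicit constants. For predictors that may depend on the order of the training set, it too combines two theorems, one for each reduction. Its constructions are ratios of tests. These need not be semicomputable, so they do not directly give the theorem about optimal tests. The universality theorem in [5] covers only predictors that are already valid under exchangeability.

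The proof below rests on two observations.

- The losses caused by the two restrictions can be multiplied into a *single* randomness test. One of them has bounded average over the orderings of the training set, and the other does not depend on the ordering. For specific tests this gives a proof of a few lines (Section 2).
- One explicit series is a semicomputable substitute for the ratio of a function to its average. This carries the same proof over to optimal tests (Section 3).

No Kolmogorov complexity, conditional tests, randomness levels of bags or optimal non-invariant exchangeability test are needed.

Several ingredients are borrowed. Corrupting each label with probability $1/(l+1)$, where $l$ is the size of the training set, is an idea of [3]. The resulting constant $e$, and the use of the two permutation averages to build a conformal predictor, are in [7, 8]. Raising a p-value to a negative power is a standard calibration [10]. The distribution $Q$ below is also used in [5] to measure efficiency. The series is that of the Abel–Dini theorem [1]; it does the work of the enumeration with thresholds in proofs of the symmetry of information [2].

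## 2 Specific tests

Let $\mathbf X$ be a space of objects, $\mathbf Y$ a finite set of labels, and $\mathbf Z:=\mathbf X\times\mathbf Y$. Put $n:=l+1$. A sequence $z=(z_1,\dots,z_n)\in\mathbf Z^n$ consists of $l$ training examples and a test object with a tentative label. Write $z^y$ for $z$ with its last label replaced by $y$, and $z^-$ for $z$ with that label deleted. Functions of $z$ are measurable and defined for all $n$. They are *invariant* if permuting $z_1,\dots,z_l$ does not change them.

A *randomness test* is a function $t$ with values in $[0,1]$ such that

$$P^n\{t\le\gamma\}\le\gamma \tag{1}$$

for all $n$, all $\gamma\in[0,1]$ and all probability distributions $P$ in $\mathbf Z$. Such a test is positive: taking for $P$ the empirical distribution of $z$ gives $t(z)\ge n^{-n}$. An *exchangeability test* satisfies (1) with every exchangeable distribution in $\mathbf Z^n$ in place of $P^n$.

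A test predicts by giving the label $y$ the p-value $t(z^y)$. In this way randomness tests define *Randomness Predictors*, and invariant exchangeability tests define *Invariant Exchangeability Predictors*.

A TCM is specified by an invariant real function $A$, its *strangeness measure*. Let $\alpha_i$ be the value of $A$ on $z$ with $z_i$ and $z_n$ interchanged. The TCM is the function

$$p(z):=\frac{\#\{i:\alpha_i\ge\alpha_n\}}{n}.$$

The following fact from [3] explains why a theorem about invariant exchangeability tests is a theorem about TCM.

**Proposition 1** *Every TCM is an invariant exchangeability test. For every invariant exchangeability test $t$ there is a TCM $p\le t$.*

**Proof** Permuting $z$ permutes the $\alpha_i$ in the same way. Hence $p$ is invariant, and $p\le\gamma$ for at most a fraction $\gamma$ of the permutations of any $z$. This proves the first claim. For the second, take $A:=-t$. Then $p(z)$ is the probability of $\{t\le t(z)\}$ under a uniformly random permutation of $z$. That distribution is exchangeable, so $p(z)\le t(z)$. ∎

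Let $M_l$ be the operator that averages a function over the $l!$ permutations of the training examples, and $M_n$ the one that averages over all $n!$ permutations. Thus $M_nM_l=M_n$. Fix $\theta\in(0,1)$ and set

$$c:=1+\int_1^\infty v^{-1/\theta}\,dv=\frac1{1-\theta}. \tag{2}$$

Given $P$, let $R$ be the distribution of an example drawn from $P$ whose label is then redrawn uniformly from $\mathbf Y$. Let $Q:=P^l\times R$. Permuting the training examples preserves $Q$, so for every $u\ge0$,

$$\int\frac1{|\mathbf Y|}\sum_y u(z^y)\,P^n(dz)=\int u\,dQ=\int M_lu\,dQ. \tag{3}$$

Only one estimate is needed: if $t$ is a randomness test and $f:=t^{-\theta}$, then

$$\int M_nf\,dQ\le ec. \tag{4}$$

To prove it, put $S:=(lP+R)/n$, expand $S^n$, and keep the $n$ terms with exactly one factor $R$. Their total weight is $(l/n)^l\ge1/e$. Each of these product distributions gives the symmetric function $M_nf$ the same integral as $Q$ does. Therefore, by (1) and (2),

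$$\frac1e\int M_nf\,dQ\le\int M_nf\,dS^n=\int f\,dS^n=\int_0^\infty S^n\{f>v\}\,dv\le c.$$

Universality for specific tests now follows at once.

**Proposition 2** *Let $t$ be any randomness test, $f:=t^{-\theta}$, and $p$ the TCM with strangeness measure $M_lf$. Then, for all $n$ and $P$,*

$$\int\frac1{|\mathbf Y|}\sum_y\frac{p(z^y)}{t(z^y)^\theta}\,P^n(dz)\le\frac e{1-\theta}.$$

**Proof** The $\alpha_i$ are positive, their mean is $M_nf$, and $\alpha_n=M_lf$. Hence $p\,M_lf\le M_nf$. Since $p$ is invariant, this says $M_l(pf)\le M_nf$. Apply (3) to $u:=pf$, and then (4). ∎

This is the bound obtained in [8] for invariant $t$, with the same constant. Allowing $t$ to depend on the order of the training set costs nothing.

## 3 From Randomness Predictors to Invariant Exchangeability Predictors in one step

Now let $\mathbf X$ be constructive, for example a decidable set of binary strings. A function is *lower (upper) semicomputable* if it is the pointwise limit of a non-decreasing (non-increasing) uniformly computable sequence of functions. Finite averages and products of non-negative lower semicomputable functions are lower semicomputable.

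As in [3], fix an *optimal* randomness test $\delta^{\mathrm{iid}}$. This is an upper semicomputable randomness test such that, for every upper semicomputable randomness test $t$, the ratio $\delta^{\mathrm{iid}}(z)/t(z)$ is bounded over all $n$ and $z$. Fix $\delta^{\mathrm{inv\,exch}}$, optimal in the same sense among invariant exchangeability tests. The randomness level of the observed data is

$$\delta^{\mathrm{iid}}(z^-):=\max_{y\in\mathbf Y}\delta^{\mathrm{iid}}(z^y).$$

**Proposition 3** *For every $\epsilon>0$ there is $C>0$ such that, for all $n$ and all $z\in\mathbf Z^n$,*

$$\frac1C\,\delta^{\mathrm{iid}}(z)\;\le\;\delta^{\mathrm{inv\,exch}}(z)\;\le\;C\,\frac{\bigl(\delta^{\mathrm{iid}}(z)\bigr)^{1-\epsilon}\,|\mathbf Y|}{\delta^{\mathrm{iid}}(z^-)}. \tag{5}$$

The proof closes this section. Its constructions are uniform in $\mathbf Y$, so if tests receive $\mathbf Y$ as an additional input, $C$ does not depend on $\mathbf Y$.

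The statement differs from Proposition 2 of [3] in two ways. First, the factor $|\mathbf Y|/\delta^{\mathrm{iid}}(z^-)$ appears there with exponent $2+\epsilon$. This factor is at least $1$, so exponent $1$ is an improvement.

Second, the exponent of $\delta^{\mathrm{iid}}(z)$ is printed there as $1+\epsilon$. I read this as a misprint for $1-\epsilon$, because the printed inequality is false. To see this, take $|\mathbf X|=1$, $\mathbf Y=\{0,1\}$ and $z=(0,\dots,0,1)$.

- The all-zero sequence has probability $1$ under an iid distribution, so $\delta^{\mathrm{iid}}(z^-)=1$.
- The uniform distribution on the $n$ rearrangements of $z$ is exchangeable, so $\delta^{\mathrm{inv\,exch}}(z)\ge1/n$.
- These rearrangements are equiprobable under every $P^n$. Hence the function equal to $1/n$ at $z$ and to $1$ elsewhere in $\mathbf Z^n$ is a computable randomness test, and $\delta^{\mathrm{iid}}(z)=O(1/n)$.

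The printed inequality would thus give $1/n=O(n^{-1-\epsilon})$. With the sign corrected, the theorem of [3] follows from (5).

For the proof, one would like to take $f:=(\delta^{\mathrm{iid}})^{-\theta}$ and write

$$f=\frac{M_lf}{M_nf}\cdot\left(\frac{f}{M_lf}\,M_nf\right).$$

The first factor yields an invariant exchangeability test, and by (3) and (4) the bracket yields a randomness test. The only obstacle is that the two ratios need not be lower semicomputable. The lemma supplies replacements.

**Lemma** *Let $\theta$ be rational, let $M$ be $M_l$ or $M_n$, and let $u\ge1$ be finite and lower semicomputable. There is a lower semicomputable $h\ge1$ such that*

$$Mh\le c\qquad\text{and}\qquad u^\theta\le h\,Mu.$$

*If $u$ is invariant, $h$ can be chosen invariant.*

**Proof** Take uniformly computable functions $1=u_0\le u_1\le\cdots$ converging to $u$. If $u$ is invariant, replace each $u_s$ by $M_lu_s$. The function

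$$h:=1+\sum_{s\ge1}\frac{u_s-u_{s-1}}{(Mu_s)^{1/\theta}}$$

is lower semicomputable, and invariant if the $u_s$ are. The denominators are unchanged by the permutations over which $M$ averages, so

$$Mh=1+\sum_{s\ge1}\frac{Mu_s-Mu_{s-1}}{(Mu_s)^{1/\theta}}\le1+\int_1^\infty v^{-1/\theta}\,dv=c.$$

Since $1\le Mu_s\le Mu$, telescoping gives $h\ge u/(Mu)^{1/\theta}$. Hence $u^\theta\le h^\theta Mu\le h\,Mu$. ∎

**Proof of Proposition 3** Every $P^n$ is exchangeable, so $\delta^{\mathrm{inv\,exch}}$ is an upper semicomputable randomness test. This gives the left inequality.

For the right one, choose a rational $\theta\in(0,1)$ with $\theta^3\ge1-\epsilon$. The function $f:=(\delta^{\mathrm{iid}})^{-\theta}\ge1$ is finite and lower semicomputable. Apply the lemma with $u=f$, $M=M_l$ to get $h$, and with $u=M_lf$, $M=M_n$ to get an invariant $g$. Then

$$(\delta^{\mathrm{iid}})^{-\theta^3}=f^{\theta^2}\le(h\,M_lf)^\theta\le h\,(M_lf)^\theta\le g\,h\,M_nf. \tag{6}$$

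Since $M_ng\le c$, the integral of $g$ under any exchangeable distribution is at most $c$. By Markov's inequality, $\min(1,c/g)$ is an invariant exchangeability test. It is upper semicomputable, so for some constant $C_1$,

$$\delta^{\mathrm{inv\,exch}}(z)\le\frac{C_1}{g(z)}. \tag{7}$$

Next put

$$G(z):=\frac1{|\mathbf Y|}\sum_y(h\,M_nf)(z^y).$$

Since $M_l(h\,M_nf)=(M_lh)\,M_nf\le c\,M_nf$, relations (3) and (4) give $\int G\,dP^n\le ec^2$ for all $P$. Thus $\min(1,ec^2/G)$ is an upper semicomputable randomness test, and $\delta^{\mathrm{iid}}\le C_2/G$ for some constant $C_2$. As $G$ does not depend on the last label,

$$\delta^{\mathrm{iid}}(z^-)\le\frac{C_2}{G(z)}\le\frac{C_2\,|\mathbf Y|}{(h\,M_nf)(z)}. \tag{8}$$

Multiplying (7) by (8) and using (6),

$$\delta^{\mathrm{inv\,exch}}(z)\,\delta^{\mathrm{iid}}(z^-)\le C_1C_2\,|\mathbf Y|\,\bigl(\delta^{\mathrm{iid}}(z)\bigr)^{\theta^3}\le C_1C_2\,|\mathbf Y|\,\bigl(\delta^{\mathrm{iid}}(z)\bigr)^{1-\epsilon}.\qquad∎$$

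## 4 Future research

Two questions are not addressed here.

- The factor $(\delta^{\mathrm{iid}}(z))^{-\epsilon}$ lost in (5) comes from the need for the integral (2) to converge. What is the smallest possible loss?
- The TCM of Proposition 2 averages over $l!$ orderings. If $t$ is computable in polynomial time but not invariant, is there a deterministic polynomial-time TCM with a comparable guarantee?

## References

[1] Konrad Knopp. *Theory and Application of Infinite Series*. Blackie, London, 2nd English edition, 1951.

[2] Ming Li and Paul Vitányi. *An Introduction to Kolmogorov Complexity and Its Applications*. Springer, New York, 2nd edition, 1997.

[3] Ilia Nouretdinov, Vladimir Vovk, Vladimir V'yugin, and Alex Gammerman. Transductive Confidence Machine is universal. Technical Report CLRC-TR-02-05, Royal Holloway, University of London, 2002.

[4] Ilia Nouretdinov, Vladimir V'yugin, and Alex Gammerman. Transductive Confidence Machine is universal. In *Algorithmic Learning Theory*, 2003. doi:10.1007/978-3-540-39624-6_23.

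[5] Ryan J. Tibshirani, Rina Foygel Barber, and Aaditya Ramdas. Conformal prediction through the lens of hypothesis testing: universality, impossibility, and optimality. arXiv:2608.27310, 2026.

[6] Vladimir Vovk. On the concept of the Bernoulli property. *Russian Mathematical Surveys*, 41:247–248, 1986.

[7] Vladimir Vovk. Randomness, exchangeability, and conformal prediction. arXiv:2501.11689, 2025.

[8] Vladimir Vovk. Universality of conformal prediction under the assumption of randomness. In *Proceedings of the 37th International Conference on Algorithmic Learning Theory*, PMLR 313, 2026. See also arXiv:2502.19254.

[9] Vladimir Vovk, Alex Gammerman, and Craig Saunders. Machine-learning applications of algorithmic randomness. In *Proceedings of the 16th International Conference on Machine Learning*, pages 444–453, 1999.

[10] Vladimir Vovk and Ruodu Wang. E-values: calibration, combination and applications. *Annals of Statistics*, 49:1736–1754, 2021.
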